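\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{\textit{Definition}}
\newtheorem*{theorem*}{\textit{Theorem}}
\newenvironment{remarks}{\par\vspace{1ex}\noindent\textbf{Remarks.}%
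\begin{itemize}\setlength\itemsep{0pt}}{\end{itemize}\par\vspace{1ex}}

\title{Non-Hermitian $\mathcal{R}$-transforms with no matrix model:\\ an obstruction at three points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousseyroux and Potters derive the $\cR$-transforms of a large non-Hermitian matrix from a spherical integral. In the Hermitian and bi-invariant settings, such integrals produce the transform of every compactly supported law. We show that this completeness is lost in general. For any three non-collinear points $z_0,z_1,z_2$, we obtain from $\mathrm{MIP}^*=\mathrm{RE}$ an operator $x$ in a $\mathrm{II}_1$ factor such that no sequence of matrices, random or not, reproduces the three singular-value laws of $x-z_0$, $x-z_1$ and $x-z_2$. The potential of its $\cR$-transform is then not a limit of spherical integrals of bounded deterministic matrices, even near the origin. For rational points, the polynomial trace inequalities between the three spectra are undecidable. The hypothesis is optimal, since points on a line never give an obstruction.
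\end{abstract}

\bigskip

The spectrum of a large non-Hermitian matrix $\M$ is usually studied through the singular values of its shifts $\M-z$. This is Girko's hermitization \cite{Girko}, which underlies the quaternionic Green function and its addition law \cite{FZ,JNPZ}. The same objects exist for every element $x$ of a \emph{tracial algebra}, that is, a von Neumann algebra with a faithful normal tracial state $\tau$. Matrices are the case $\tau=\frac1N\Tr$. We write
\begin{equation}
\mu_{x,z}:=\text{the law of }|x-z|^2=(x-z)^*(x-z),
\qquad
\mathbb X:=\begin{pmatrix}0&x\\x^*&0\end{pmatrix}.
\end{equation}
For a Hermitian $2\times2$ matrix $\Lambda$ such that $\Lambda-\mathbb X$ is positive and invertible, put
\begin{equation}
F_x(\Lambda):=(\Tr\otimes\tau)\log(\Lambda-\mathbb X),
\qquad
\cG_x(\Lambda):=\nabla F_x(\Lambda)=(\mathrm{id}\otimes\tau)\bigl[(\Lambda-\mathbb X)^{-1}\bigr].
\end{equation}
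Up to sign conventions, $\cG_x$ is the quaternionic Green function. It records the laws $\mu_{x,z}$, because
\begin{equation}\label{eq:logdet}
F_x\begin{pmatrix}\omega&z\\\bar z&\omega\end{pmatrix}=\int\log(\omega^2-t)\,\mathrm d\mu_{x,z}(t).
\end{equation}
The matrix $\cR$-transform is defined by $\cR_x(\cG_x(\Lambda))=\Lambda-\cG_x(\Lambda)^{-1}$. Near the origin it is additive for $*$-free operators \cite{Voi}.

Bousseyroux and Potters \cite{BP} proposed to compute it from the spherical integral
\begin{equation}\label{eq:HN}
\cH^N_{\M}(\alpha,\beta):=\frac1{2N}\log\E_{\mathbf U}\exp\bigl(2N\,\Re\langle\psi_1,\mathbf U\M\mathbf U^*\psi_2\rangle\bigr),
\end{equation}
where $\mathbf U$ is Haar unitary, $\alpha=\|\psi_1\|\|\psi_2\|$ and $\beta=\langle\psi_1,\psi_2\rangle$. Their replica calculation identifies the entries of $\cR$ with the derivatives $\cR_1=\partial_\alpha\cH$ and $\cR_2=2\partial_\beta\cH$ of the large-$N$ limit. An operator-valued treatment of related integrals has since appeared \cite{BM}, as has a study of their phase transitions \cite{BP2}. For an operator, the scalar function with these derivatives is a Legendre transform.

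\begin{definition*}
For a positive definite $2\times2$ matrix $Q$, set
\begin{equation}\label{eq:Hx}
2\cH_x(Q):=\inf_{\Lambda}\bigl\{\Tr(\Lambda Q)-F_x(\Lambda)\bigr\}-\log\det Q-2 .
\end{equation}
\end{definition*}

\begin{remarks}
\item The function $F_x$ is invariant under $\Lambda\mapsto T\Lambda T$ for $T=\diag(t,1/t)$, $t>0$. Hence $\cH_x$ depends only on $\alpha=\sqrt{Q_{11}Q_{22}}$ and $\beta=Q_{21}$.
\item Since $F_x$ is strictly concave, the infimum at $Q=\cG_x(\Lambda)$ is attained at $\Lambda$. This gives $2\nabla\cH_x=\cR_x$, which is the relation of \cite{BP}.
\end{remarks}

The construction of \cite{BP} extends the Hermitian theorem of Guionnet and Ma\"ida \cite{GM} and the bi-invariant theorem of Benaych-Georges \cite{BG}. In those two settings the transform encodes a single law on $\R$, which diagonal matrices can approximate. Spherical integrals therefore produce the transform of every compactly supported law. We ask whether the same is true in general: does \eqref{eq:HN} produce every $\cH_x$, and can one describe the Green functions that matrices produce?

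The negative solution of Connes' embedding problem \cite{MIP} gives operators whose full $*$-distribution is not a limit of matrix distributions. Equivalently, some trace inequality holds for matrices and fails for operators \cite{KS}. Explicit and low-degree inequalities of this kind are studied in \cite{WZ,Wang}, and the set of all mixed moments of matrices is not computable \cite{GH}. These results do not answer our question, because $\cH_x$ retains very few mixed moments. For spectra alone, two results are closest to ours. Collins and Dykema \cite{CD} showed that embeddability is detected by the laws of $a_1\otimes x_1+a_2\otimes x_2$, where $a_1,a_2$ range over Hermitian matrices of all sizes. In the other direction, Bercovici, Collins, Dykema, Li and Timotin \cite{BCDLT} showed that the three laws of self-adjoint $a$, $b$ and $a+b$ can always be approximated by matrices. They are governed by Horn's recursive list of inequalities \cite{Fulton}.

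We show that three laws of one non-Hermitian operator, at prescribed scalar shifts, already give an obstruction. Fix $z_0,z_1,z_2\in\C$. For a triple $f=(f_0,f_1,f_2)$ of polynomials with rational coefficients, let
\begin{equation}
L_f(x):=\sum_{i=0}^2\tau\bigl[f_i(|x-z_i|^2)\bigr]=\sum_{i=0}^2\int f_i\,\mathrm d\mu_{x,z_i}.
\end{equation}
We call $f$ a \emph{matrix inequality} if $L_f(\M)\ge0$ for every complex square matrix $\M$ of every size. Our main result is the following.

\begin{result}\label{res:main}
Let $z_0,z_1,z_2\in\C$ be any three non-collinear points. There are a matrix inequality $f$ and an operator $x$ in a $\mathrm{II}_1$ factor with $L_f(x)<0$. For this $x$, no sequence of random matrices $\M_N$ satisfies
\begin{equation}\label{eq:conv}
\E\,\mu_{\M_N,z_i}\longrightarrow\mu_{x,z_i}\quad\text{weakly},\qquad i=0,1,2 .
\end{equation}
\end{result}

\begin{remarks}
\item No invariance, independence or moment assumption is made on $\M_N$. Thus the Green function of $x$ belongs to no ensemble, and three values of $z$ suffice to see it.
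\item The operator can be taken arbitrarily close in norm to a normal operator with finite spectrum. The condition $L_f(x)<0$ is open, so it also survives the addition of a small free circular element.
\item The proof gives no explicit $f$ and no bound on its degree.
\end{remarks}

One could still hope for a description, in the manner of Horn, of the triples of laws that matrices do achieve. No effective list of matrix inequalities provides one.

\begin{result}\label{res:undec}
Let $z_0,z_1,z_2\in\Q+\ii\Q$ be non-collinear, and let $\mathcal F$ be any set of matrix inequalities that an algorithm can enumerate. Then some operator in a $\mathrm{II}_1$ factor satisfies every inequality of $\mathcal F$ and violates another matrix inequality. In particular:
\begin{enumerate}
\item[(i)] it is undecidable whether a given $f$ is a matrix inequality;
\item[(ii)] when $f$ is not one, the least size of a matrix with $L_f(\M)<0$ has no computable upper bound in terms of $f$.
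\end{enumerate}
\end{result}

\begin{remarks}
\item The points are fixed and only $f$ varies. One may take the singular values of $\M$, $\M-1$ and $\M-\ii$.
\item The difficulty is that the three operators $|x-z_i|^2$ obey no linear relation into which a hard problem could be written. We use the curvature of the relation they do obey. Near a unitary, their laws determine the laws of arbitrarily many self-adjoint operators $Y_j$ and one further number $\sum_{j<k}K(u_j,u_k)\tau(Y_jY_k)$, for an explicit kernel $K$ (Appendix~\ref{sec:energy}). Level repulsion gives $K$ poles along two reflections of the circle. Using both reflections, we make this one number force many linear relations among the $Y_j$ (Appendix~\ref{sec:poles}). Results~\ref{res:main} and~\ref{res:undec} follow in Appendix~\ref{sec:conclusion}.
\end{remarks}

For the spherical integral we obtain the following consequence, proved in Appendix~\ref{sec:spherical}.

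\begin{result}\label{res:H}
Let $x$ be as in Result~\ref{res:main} and let $\alpha_0>0$. No sequence of deterministic $N\times N$ matrices with $\sup_N\|\M_N\|<\infty$ satisfies
\begin{equation}
\cH^N_{\M_N}(\alpha,\beta)\longrightarrow\cH_x(\alpha,\beta)\qquad\text{for all }|\beta|<\alpha<\alpha_0 .
\end{equation}
\end{result}

\begin{remarks}
\item This applies sample by sample to bounded random matrices. The definition in \cite{BP} also allows an average over $\M$ inside the logarithm. Rare samples can dominate that average, and Result~\ref{res:H} makes no claim about it. By Result~\ref{res:main}, however, no such ensemble has the Green function of $x$.
\end{remarks}

Finally, the hypothesis of Result~\ref{res:main} cannot be weakened.

\begin{result}\label{res:line}
Let $x$ be an element of a tracial algebra and let $\ell\subset\C$ be a straight line. There are matrices $\M_N$ such that $\mu_{\M_N,z}\to\mu_{x,z}$ weakly for every $z\in\ell$.
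\end{result}

\begin{remarks}
\item For two points this can be deduced from \cite{BCDLT}. The proof in Appendix~\ref{sec:line} uses H\"ormander's estimate to approximate a plurisubharmonic function by normalized logarithms of polynomials, a method found for instance in \cite{DS}. It then applies a determinantal representation from \cite{GKVW}. Speyer \cite{Speyer} used such representations in Horn's problem.
\end{remarks}

In summary, matrices can reproduce the singular-value laws of every operator on a set of shifts if and only if that set lies on a line. The spherical integral remains a way to compute the $\cR$-transform of a given ensemble, but the non-Hermitian $\cR$-transforms of free probability form a strictly larger class. Our obstruction uses the dependence of the Green function on $\omega$. We do not know whether one is already visible at $\omega\to0$, in the eigenvalue density and the self-overlap.

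\begin{thebibliography}{99}
\bibitem{Girko} V.~L. Girko. Circular law. \emph{Theory Probab. Appl.} 29, 1985.
\bibitem{FZ} J. Feinberg and A. Zee. Non-Hermitian random matrix theory: method of Hermitian reduction. \emph{Nucl. Phys. B} 504, 1997.
\bibitem{JNPZ} R.~A. Janik, M.~A. Nowak, G. Papp and I. Zahed. Non-Hermitian random matrix models. \emph{Nucl. Phys. B} 501, 1997.
\bibitem{Voi} D. Voiculescu. Operations on certain non-commutative operator-valued random variables. \emph{Ast\'erisque} 232, 1995.
\bibitem{BP} P. Bousseyroux and M. Potters. $\cR$-transforms for non-Hermitian matrices: a spherical integral approach. arXiv:2601.09360.
\bibitem{BM} L.-P. V.~G. Bohnacker and R.~R. M\"uller. On the asymptotic of coupled spherical integrals: an operator-valued extension of the free Fourier transform. arXiv:2608.03273.
\bibitem{BP2} P. Bousseyroux and M. Potters. Phase transitions in non-Hermitian spherical integrals. arXiv:2609.20685.
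\bibitem{GM} A. Guionnet and M. Ma\"ida. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 2005.
\bibitem{BG} F. Benaych-Georges. Rectangular $R$-transform as the limit of rectangular spherical integrals. \emph{J. Theoret. Probab.} 24, 2011.
\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
\bibitem{KS} I. Klep and M. Schweighofer. Connes' embedding conjecture and sums of Hermitian squares. \emph{Adv. Math.} 217, 2008.
\bibitem{WZ} Jiaqi Wang and L. Zhi. Explicit polynomial counterexamples to Connes' embedding conjecture. arXiv:2610.01536.
\bibitem{Wang} Jie Wang. Degree and arity of tracial separation for self-adjoint contractions. arXiv:2611.02604.
\bibitem{GH} I. Goldbring and B. Hart. The universal theory of the hyperfinite $\mathrm{II}_1$ factor is not computable. arXiv:2006.05629.
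\bibitem{CD} B. Collins and K. Dykema. A linearization of Connes' embedding problem. arXiv:0706.3918.
\bibitem{BCDLT} H. Bercovici, B. Collins, K. Dykema, W.~S. Li and D. Timotin. Intersections of Schubert varieties and eigenvalue inequalities in an arbitrary finite factor. arXiv:0805.4817.
\bibitem{Fulton} W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. \emph{Bull. Amer. Math. Soc.} 37, 2000.
\bibitem{DS} J. Duval and N. Sibony. Polynomial convexity, rational convexity, and currents. \emph{Duke Math. J.} 79, 1995.
\bibitem{GKVW} A. Grinshpan, D.~S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H.~J. Woerdeman. Stable and real-zero polynomials in two variables. arXiv:1306.6655.
\bibitem{Speyer} D. Speyer. Horn's problem, Vinnikov curves, and the hive cone. \emph{Duke Math. J.} 127, 2005.
\bibitem{Brown} L.~G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric Methods in Operator Algebras}, Longman, 1986.
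\bibitem{Hor} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}, 3rd edition. North-Holland, 1990.
\end{thebibliography}

\newpage
\appendix
\section{APPENDICES}

\subsection{Reminder on embeddable algebras and perturbation theory}\label{sec:reminder}

We write $\|a\|_2^2=\tau(a^*a)$. A tracial algebra is \emph{embeddable} if the $*$-moments of each finite tuple in it are limits of those of uniformly bounded matrix tuples. We use three standard facts. Embeddability passes to tracial ultraproducts. It passes to corners, with the normalized trace. Every tracial algebra with separable predual embeds, with its trace, in a $\mathrm{II}_1$ factor.

We need the main theorem of \cite{MIP} in the tracial form of \cite[Theorems 3.4, 3.6 and 3.7]{GH}.

\begin{theorem*}[$\mathrm{MIP}^*=\mathrm{RE}$]
From a Turing machine one can compute a partition of a set $\{1,\dots,n\}$ into blocks and rational numbers $\nu_{jk}$ with the following property. Consider projections $p_1,\dots,p_n$ that sum to $1$ over each block, and put $\val=\sum_{j,k}\nu_{jk}\tau(p_jp_k)$. The supremum of $\val$ over such families in embeddable algebras is $1$ if the machine halts, and at most $1/2$ otherwise.
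\end{theorem*}

Given a machine, let $\cA$ be the universal $C^*$-algebra of such projections. Let $\cT$ be the set of its tracial states with $\val\ge3/4$. This set is convex, weak-$*$ compact and possibly empty. Traces extend to each $M_d(\cA)$, with normalization.

Consider a tuple in $M_d(\cA)$ and some \emph{data}, meaning the laws or traces of specified polynomials in the tuple. We say that the data are \emph{obstructed} if, for every $\tau\in\cT$, no tuple in an embeddable algebra has the same data. Self-adjoint tuples are compared with self-adjoint tuples.

We shall often meet a sequence of traces in $\cT$ together with uniformly bounded tuples in embeddable algebras. To \emph{pass to the limit} means to fix a free ultrafilter and take the limiting trace $\tau\in\cT$ and the tuple in the ultraproduct. The bounds come from faithfulness: a self-adjoint element of a tracial algebra that has the law of $a\in M_d(\cA)$ has its spectrum inside that of $a$.

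The next lemma is ordinary second-order perturbation theory.

\begin{lemma}\label{lem:pert}
Let $H=\sum_jh_jP_j$, with finitely many distinct real $h_j$ and projections $P_j$ summing to $1$. Let $H_\eps=H+\eps B+\eps^2C$ with $B,C$ self-adjoint. Let $m_{j,r}$ be the integral of $(t-h_j)^r$ against the law of $H_\eps$, over a small fixed interval around $h_j$. Then, for $r\ge1$,
\begin{align}
m_{j,r}&=\eps^r\,\tau\bigl[(P_jBP_j)^r\bigr]+O(\eps^{r+1}),\label{eq:first}\\
m_{j,1}&=\eps\,\tau(P_jB)+\eps^2\Bigl[\tau(P_jC)+\sum_{k\ne j}\frac{\|P_jBP_k\|_2^2}{h_j-h_k}\Bigr]+O(\eps^3).\label{eq:second}
\end{align}
The constants depend only on $r$, the $h_j$, and bounds on $\|B\|$ and $\|C\|$.
\end{lemma}

\begin{proof}
We have $m_{j,r}=\tau(T^r)$, where $T=\frac1{2\pi\ii}\oint(\zeta-h_j)(\zeta-H_\eps)^{-1}\mathrm d\zeta$ and the contour is a small fixed circle around $h_j$. The Neumann series gives $T=\eps P_jBP_j+O(\eps^2)$ in norm, which proves \eqref{eq:first}. The coefficient of $\eps^2$ in $\tau[(\zeta-H_\eps)^{-1}]$ is
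\[
\sum_k\frac{\tau(P_kC)}{(\zeta-h_k)^2}+\sum_{k,l}\frac{\|P_kBP_l\|_2^2}{(\zeta-h_k)^2(\zeta-h_l)} .
\]
Multiplying by $\zeta-h_j$ and taking the residue gives \eqref{eq:second}.
\end{proof}

\subsection{Three spectra determine a pair energy}\label{sec:energy}

Every triangle has an acute angle. After relabelling and a rigid motion, we may assume
\begin{equation}
z_0=0,\qquad z_1>0,\qquad \arg z_2=\varphi,\qquad 0<|\varphi|<\pi/2 .
\end{equation}
For $|u|=1$ and $i=1,2$, put $h_i(u)=|u-z_i|^2$, and let $\rho_i$ be the reflection in the line $\R z_i$. Then $h_i(u)=h_i(v)$ exactly when $v\in\{u,\rho_iu\}$. The derivative of $h_i$ along the circle vanishes only where $\rho_iu=u$.

If $u$ is not on the line $z_1z_2$, define real numbers $\lambda_1(u),\lambda_2(u),\gamma(u)$ by
\begin{equation}\label{eq:lambda}
\lambda_1(u)(u-z_1)+\lambda_2(u)(u-z_2)=u,\qquad\gamma=\lambda_1+\lambda_2-1 .
\end{equation}
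Our kernel is the symmetric function
\begin{equation}\label{eq:K}
K(u,v):=\gamma(u)+\gamma(v)+\sum_{i=1}^2\frac{\lambda_i(u)-\lambda_i(v)}{h_i(u)-h_i(v)}\,\bigl|2-\bar z_iu-z_i\bar v\bigr|^2 .
\end{equation}
For three collinear points the $\lambda_i$ would be constant with sum $1$, and $K$ would vanish.

Call points $u_1,\dots,u_m$ of the unit circle \emph{admissible} if none lies on the line $z_1z_2$ and the $3m$ points $u_j,\rho_1u_j,\rho_2u_j$ are distinct. The \emph{energy} of a self-adjoint tuple $Y_1,\dots,Y_m$ is then
\begin{equation}
\cE(Y):=\sum_{j<k}K(u_j,u_k)\,\tau(Y_jY_k).
\end{equation}

\begin{lemma}\label{lem:three}
Let $u_1,\dots,u_m$ be admissible and let $Y_1,\dots,Y_m\in M_d(\cA)$ be self-adjoint. Suppose that the data formed by the individual laws of the $Y_j$ and by $\cE(Y)$ are obstructed. Then there is $x\in M_{md}(\cA)$, arbitrarily close to $\diag(u_1,\dots,u_m)$, whose three laws $\mu_{x,z_i}$ are obstructed.
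\end{lemma}

\begin{proof}
\emph{Step 1: what the three laws determine.} Consider any operator of the form
\begin{equation}\label{eq:form}
y=De^{\ii\eps\Theta}(1+\eps W),\qquad D=\sum_ju_jP_j .
\end{equation}
Here the $P_j$ are projections summing to $1$, $\Theta$ is self-adjoint and commutes with them, $W\ge0$, and $\|\Theta\|,\|W\|=O(1)$. Write $W_{jk}=P_jWP_k$, and likewise for other operators. Put
\[
\zeta_{ij}=1-\bar z_iu_j,\qquad S_{ij}=2\,\Re(\zeta_{ij})\,W_{jj}-2\,\Im(\zeta_{ij})\,\Theta_{jj}\qquad(i=1,2).
\]
We claim that the three laws $\mu_{y,z_i}$ determine, up to $O(\eps)$, the numbers
\begin{equation}\label{eq:known}
\tau(W^r),\qquad\tau(S_{ij}^r),\qquad
\sum_j\gamma(u_j)\bigl(\|W_{jj}\|_2^2+\|\Theta_{jj}\|_2^2\bigr)+\sum_{j<k}K(u_j,u_k)\|W_{jk}\|_2^2 ,
\end{equation}
for each $r\ge1$.

For the first, note that $|y|=1+\eps W$. For the others, write $y=D+\eps V$, so that $V=D(W+\ii\Theta)+O(\eps)$. For $i=0,1,2$ we have exactly
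\[
|y-z_i|^2=|D-z_i|^2+\eps B_i+\eps^2V^*V,\qquad B_i=(D-z_i)^*V+V^*(D-z_i).
\]
For $i=1,2$ and $j\ne k$, the blocks are
\begin{equation}\label{eq:blocks}
(B_i)_{jj}=S_{ij}+O(\eps),\qquad(B_i)_{jk}=(2-\bar z_iu_j-z_i\bar u_k)\,W_{jk}+O(\eps).
\end{equation}
By admissibility the numbers $h_i(u_1),\dots,h_i(u_m)$ are distinct, so Lemma~\ref{lem:pert} applies to $|y-z_i|^2$. Call its local moments $m^{(i)}_{j,r}$. Equation~\eqref{eq:first} shows that they determine $\tau(S_{ij}^r)$ up to $O(\eps)$.

By \eqref{eq:lambda} we have the exact identity $(B_0)_{jj}=\sum_{i=1}^2\lambda_i(u_j)(B_i)_{jj}$. Also $\tau(|y|^2)-1=\eps\tau(B_0)+\eps^2\tau(V^*V)$. The first-order terms therefore cancel in the following combination, and \eqref{eq:second} gives
\begin{multline}
\frac1{\eps^2}\Bigl[\sum_{i=1}^2\sum_j\lambda_i(u_j)\,m^{(i)}_{j,1}-\tau(|y|^2)+1\Bigr]\\
=\sum_j\gamma(u_j)\,\|VP_j\|_2^2+\sum_{i=1}^2\sum_{j<k}\frac{\lambda_i(u_j)-\lambda_i(u_k)}{h_i(u_j)-h_i(u_k)}\,\|(B_i)_{jk}\|_2^2+O(\eps).
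\end{multline}
The left side depends only on the three laws. On the right, insert \eqref{eq:blocks} and
\[
\|VP_j\|_2^2=\|W_{jj}\|_2^2+\|\Theta_{jj}\|_2^2+\sum_{k\ne j}\|W_{jk}\|_2^2+O(\eps).
\]
The result is the last number in \eqref{eq:known}, up to $O(\eps)$. This proves the claim.

\emph{Step 2: the operator.} Adding constants to the $Y_j$ preserves the obstruction, so assume $Y_j\ge1$. Since $\rho_2u_j\ne u_j$, we have $\Im\zeta_{2j}\ne0$. Put $\kappa_j=\Re\zeta_{2j}/\Im\zeta_{2j}$, so that $S_{2j}=0$ is equivalent to $\Theta_{jj}=\kappa_jW_{jj}$. In that case $S_{1j}$ is a fixed nonzero multiple of $W_{jj}$, because the numbers $\zeta_{ij}=u_j\overline{(u_j-z_i)}$, $i=1,2$, are linearly independent over $\R$.

Define $x_\eps\in M_m(M_d(\cA))$ by \eqref{eq:form}, with $P_j$ the diagonal matrix units and
\[
W=\bigl(Y_j^{1/2}Y_k^{1/2}\bigr)_{j,k},\qquad\Theta=\diag(\kappa_jY_j).
\]
Then $S_{2j}=0$, $\tau(W_{jj}^r)=\tau(Y_j^r)/m$ and $\|W_{jk}\|_2^2=\tau(Y_jY_k)/m$. Moreover $W=T^*T$ for the row $T=(Y_j^{1/2})_j$, and $TT^*=\sum_jY_j$ is invertible. Hence the support projection of $W$ has trace $1/m$.

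\emph{Step 3: any operator with the same laws has the form \eqref{eq:form}.} We show that the laws of $x_\eps$ are obstructed for all small $\eps$. Otherwise, along a sequence $\eps\to0$, there are $\tau_\eps\in\cT$ and elements $y_\eps$ of embeddable algebras with the same three laws as $x_\eps$ under $\tau_\eps$.

The law at $z_0=0$ gives $y_\eps=U(1+\eps W')$, with $U$ unitary and $0\le W'\le\|W\|$. Thus $|y_\eps-z_i|^2=h_i(U)+O(\eps)$ in norm. The spectrum of this operator lies in that of $|x_\eps-z_i|^2$, hence within $O(\eps)$ of $\{h_i(u_j)\}_j$. These are regular values of $h_i$. So, for both $i=1$ and $i=2$, the spectrum of $U$ lies within $O(\eps)$ of $\{u_j\}_j\cup\{\rho_iu_j\}_j$. By admissibility these two finite sets meet in $\{u_j\}_j$. Functional calculus now gives $U=D'e^{\ii\eps\Theta'}$, where $D'=\sum_ju_jP'_j$ and $\Theta'$ is self-adjoint, commutes with the $P_j'$ and has norm $O(1)$.

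\emph{Step 4: recovering the tuple.} Pass to the limit. We obtain $\tau\in\cT$ and $(P'_j,W',\Theta')$ in an embeddable algebra with trace $\tau'$. By Step 1, the numbers \eqref{eq:known} are now exactly the same for the primed and unprimed operators.

From $\tau'(S_{2j}'^{\,2})=0$ we get $\Theta'_{jj}=\kappa_jW'_{jj}$. The moments of $S'_{1j}$ then give $\tau'(W_{jj}'^{\,r})=\tau(Y_j^r)/m$. The diagonal terms in the last number of \eqref{eq:known} therefore agree, and so
\[
\sum_{j<k}K(u_j,u_k)\|W'_{jk}\|_2^2=\cE(Y)/m .
\]
The support $e$ of $W'$ has trace $1/m$, since $W'$ has the law of $W$. In the corner cut out by $e$, with trace $m\tau'$, put $Y'_j=W'^{1/2}P'_jW'^{1/2}$. Then
\[
m\tau'(Y_j'^{\,r})=m\tau'(W_{jj}'^{\,r})=\tau(Y_j^r),\qquad m\tau'(Y'_jY'_k)=m\|W'_{jk}\|_2^2 .
\]
So $Y'$ has the same individual laws and the same energy as $Y$. This contradicts the hypothesis.
\end{proof}

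\subsection{The pair energy can force linear relations}\label{sec:poles}

We first locate the poles of $K$. For an angle $\theta$, let $w_0,\dots,w_5$ be the points of the unit circle with arguments
\[
2\varphi-\theta,\quad\theta,\quad-\theta,\quad2\varphi+\theta,\quad-2\varphi-\theta,\quad4\varphi+\theta .
\]
Consecutive points are exchanged by $\rho_2,\rho_1,\rho_2,\rho_1,\rho_2$, in this order. We write $w_l(s)$ when $\theta$ is replaced by $\theta+s$.

\begin{lemma}\label{lem:poles}
One can choose $\theta$ so that $w_0,\dots,w_5$ are distinct and off the line $z_1z_2$, and so that the following holds. There are nonzero real numbers $c_1,c_2,c_3$ such that, for small $s\ne t$,
\begin{align}
K\bigl(w_l(s),w_{l+1}(t)\bigr)&=\frac{c_l+O(|s|+|t|)}{s-t}&&(1\le l\le3),\\
K\bigl(w_l(s),w_{l'}(t)\bigr)&=O(1)&&(1\le l,l'\le4,\ |l-l'|\ne1).
\end{align}
\end{lemma}

\begin{proof}
Neither $2\varphi$ nor $4\varphi$ is a multiple of $2\pi$. Hence the six points are distinct and off the line for all but finitely many $\theta$ modulo $2\pi$.

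Taking the exterior product of \eqref{eq:lambda} with $u-z_2$ gives
\[
\lambda_1(u)=\frac{z_2\wedge(u-z_2)}{(z_2-z_1)\wedge(u-z_2)} .
\]
The vectors $z_2$ and $z_2-z_1$ are independent, so $\lambda_1(u)=\lambda_1(v)$ forces $u,v,z_2$ to be collinear. The chord from $u$ to $\rho_1u$ is perpendicular to $z_1$, and its line contains $z_2$ for at most two $u$. The same argument applies to $\lambda_2$. After discarding finitely many more $\theta$, we have $\lambda_i(w_l)\ne\lambda_i(\rho_iw_l)$ for $i=1,2$ and $1\le l\le4$.

For these $l$ we have $\{\rho_1w_l,\rho_2w_l\}=\{w_{l-1},w_{l+1}\}$. So $w_l$ is a regular point of both $h_i$, and the divided differences in \eqref{eq:K} are bounded when $l'=l$. When $l'\ne l$, the $i$-th denominator is small only if $\rho_i$ exchanges $w_l$ and $w_{l'}$. This happens only for consecutive indices, and then for exactly one $i$. For that $i$ we have $h_i(w_{l+1}(t))=h_i(w_l(t))$ and $z_i\bar w_{l+1}=\bar z_iw_l$. The expansion follows, with
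\[
c_l=\frac{4\,|w_l-z_i|^2\,\bigl(\lambda_i(w_l)-\lambda_i(w_{l+1})\bigr)}{\frac{\mathrm d}{\mathrm ds}h_i(w_l(s))\big|_{s=0}}\ne0 .\qedhere
\]
\end{proof}

For $\xi\in\R^3$ and a triple $a=(a_1,a_2,a_3)$, write $\xi\cdot a$ for the corresponding linear combination.

\begin{lemma}\label{lem:force}
Let $a$ be a self-adjoint triple in $M_d(\cA)$. Let $\xi_1,\dots,\xi_J$ span $\R^3$, no two of them being proportional. Suppose that the individual laws of the operators $X_j=\xi_j\cdot a$ are obstructed, as data of the triple $a$. Then there are admissible points and a tuple $Y$ satisfying the hypothesis of Lemma~\ref{lem:three}, with $m=4J$.
\end{lemma}

\begin{proof}
\emph{Step 1: a symplectic form.} A linear change of coordinates on the $\xi_j$, with the dual change on $a$, leaves the $X_j$ unchanged. We may thus assume $\sum_j\xi_j\xi_j^{T}=I_3$. Then $\Pi=(\xi_j\cdot\xi_k)_{j,k}$ is an orthogonal projection of $\R^J$. After a generic rotation, we may also assume
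\[
\xi_j=(g_j,\ g_js_j,\ g'_j),\qquad g_j\ne0,\qquad s_1,\dots,s_J\text{ distinct}.
\]
Consider the alternating form on $\R^4$
\[
\Omega(v,v')=\sum_{l=1}^3c_l\bigl[v(l)v'(l+1)-v'(l)v(l+1)\bigr].
\]
Its Pfaffian is $c_1c_3\ne0$. Choose linear coordinates $t_1,\dots,t_4$ in which $\Omega=t_1\wedge t_2+t_3\wedge t_4$. Let $v_j\ne0$ be the vector with $t$-coordinates $\bigl(g_js_j,\ g_j(1-s_j^2),\ g'_js_j,\ g'_j\bigr)$. Since $s(1-t^2)-t(1-s^2)=(s-t)(1+st)$, we get
\begin{equation}\label{eq:symp}
\Omega(v_j,v_k)=(s_j-s_k)\,\xi_j\cdot\xi_k .
\end{equation}
The symplectic group of $\Omega$ is connected and transitive on nonzero vectors. Applying a generic element of it, we keep \eqref{eq:symp} and make all the original coordinates $v_j(l)$ nonzero.

\emph{Step 2: the configuration.} Define $o_{j1}=0$ and
\[
o_{jl}-o_{j,l+1}=2^l\sign\bigl(c_l\,v_j(l)\,v_j(l+1)\bigr),\qquad l=1,2,3 .
\]
For each $j$, the four numbers $o_{jl}$ are distinct. For small $\delta>0$, put
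\begin{equation}
u_{jl}=w_l(\delta s_j+\delta^2o_{jl}),\qquad Y_{jl}=v_j(l)\,X_j\qquad(1\le j\le J,\ 1\le l\le4).
\end{equation}
The $4J$ parameters $\delta s_j+\delta^2o_{jl}$ are small and distinct. The two reflections send $w_l(s)$ to $w_{l-1}(s)$ and $w_{l+1}(s)$. Hence the points $u_{jl}$ are admissible.

\emph{Step 3: the relations.} We show that the laws and energy of $Y$ are obstructed for small $\delta$. Otherwise, along a sequence $\delta\to0$, some embeddable tuple $Y'$ has the same data as $Y$ under some $\tau_\delta\in\cT$. Write $Y'_{jl}=v_j(l)X'_{jl}$, so that $X'_{jl}$ has the law of $X_j$. In particular
\[
\tau'(X'_{jl}X'_{j,l+1})-\tau_\delta(X_j^2)=-\tfrac12\|X'_{jl}-X'_{j,l+1}\|_2^2 .
\]
Put $e_{jl}=2^{-l}|c_lv_j(l)v_j(l+1)|>0$. By Lemma~\ref{lem:poles}, the equation $\delta\,[\cE(Y')-\cE(Y)]=0$ reads
\begin{multline}\label{eq:balance}
\frac1{2\delta}\sum_j\sum_{l=1}^3\bigl(e_{jl}+O(\delta)\bigr)\,\|X'_{jl}-X'_{j,l+1}\|_2^2\\
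=\sum_{j\ne k}\sum_{l=1}^3\frac{c_l\,v_j(l)\,v_k(l+1)}{s_j-s_k}\Bigl[\tau'(X'_{jl}X'_{k,l+1})-\tau_\delta(X_jX_k)\Bigr]+O(\delta).
\end{multline}
The right side is bounded, so $\|X'_{jl}-X'_{j,l+1}\|_2^2=O(\delta)$. Pass to the limit. The four operators $X'_{jl}$ become a single operator $X'_j$, which has the law of $X_j$ under $\tau\in\cT$.

The left side of \eqref{eq:balance} is nonnegative for small $\delta$, and hence so is the limit of the right side. Grouping the terms $(j,k)$ and $(k,j)$ and using \eqref{eq:symp}, we obtain
\[
\sum_{j<k}\Pi_{jk}\bigl[\tau'(X'_jX'_k)-\tau(X_jX_k)\bigr]\ge0 .
\]
The corresponding terms with $j=k$ vanish. Regard $X=(X_j)_j$ and $X'=(X'_j)_j$ as vectors with entries in $L^2$. Since $\Pi X=X$, the inequality says
\[
\|\Pi X'\|^2\ge\|\Pi X\|^2=\|X\|^2=\|X'\|^2 .
\]
Thus $\Pi X'=X'$, which means that $X'_j=\xi_j\cdot b$ for the triple $b=\sum_k\xi_kX'_k$. This embeddable triple has the same data as $a$, a contradiction.
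\end{proof}

\subsection{Derivation of Results~\ref{res:main} and~\ref{res:undec}}\label{sec:conclusion}

It remains to put $\mathrm{MIP}^*=\mathrm{RE}$ in the form required by Lemma~\ref{lem:force}. This is a block-matrix encoding in the spirit of \cite{CD}.

\begin{lemma}\label{lem:triple}
If the machine does not halt, there are $a$ and $\xi_1,\dots,\xi_J$ satisfying the hypothesis of Lemma~\ref{lem:force}.
\end{lemma}

\begin{proof}
In $M_n(\cA)$ take $a_1=\diag(1,\dots,n)$, $a_2=a_1^2$ and $a_3=(p_jp_k)_{j,k}$. If $r$ is the number of blocks, then $\sum_jp_j=r$, and $a_3/r$ is a projection of trace $1/n$.

Suppose that, for some $\tau\in\cT$, an embeddable triple $b$ has the same law of $\xi\cdot b$ as $\xi\cdot a$ for \emph{all} $\xi\in\R^3$. The coefficient of $s^2t$ in $\tau'[(sb_1+tb_2)^3]$ is $3\tau'(b_1^2b_2)$. These laws therefore determine $\|b_2-b_1^2\|_2$, and so $b_2=b_1^2$.

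Write $b_1=\sum_jjP_j$. For $j\ne k$, the eigenprojection of $b_2-(j+k)b_1$ at $-jk$ is $P_j+P_k$. Perturb this operator, and $b_1$, by $\eps b_3$. By \eqref{eq:first}, the compressions of $b_3$ by $P_j+P_k$ and by $P_j$ have the same moments as the corresponding compressions of $a_3$. It follows that $P_jb_3P_j$ is a projection and that
\[
\|P_jb_3P_k\|_2^2=\tau(p_jp_k)/n\qquad\text{for all }j,k .
\]
Hence the operators $q_j=b_3^{1/2}P_jb_3^{1/2}$ are projections in the corner cut out by $e=b_3/r$, and $n\tau'(q_jq_k)=\tau(p_jp_k)$. These numbers determine $\|e-\sum_{j\in I}q_j\|_2$ for each block $I$, so that norm is zero. We have found an embeddable family with $\val\ge3/4$, which is impossible.

Now take a dense sequence of distinct directions that starts with the coordinate axes. If no initial segment were obstructed, passing to the limit would give a triple $b$ as above.
\end{proof}

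\paragraph{A separating inequality.}
Suppose that the machine does not halt. Lemmas~\ref{lem:triple}, \ref{lem:force} and~\ref{lem:three} give a matrix $x$ over $\cA$ whose three laws are obstructed. We claim that there is a matrix inequality $f$ with
\begin{equation}\label{eq:sep}
L_f(x)\le-\tfrac12\qquad\text{for every }\tau\in\cT .
\end{equation}
If $\cT$ is empty, take $f=0$. Otherwise fix a rational $R>\|x\|$, and identify a triple of laws with its sequence of moments. The triples of $x$, as $\tau$ ranges over $\cT$, form a compact convex set in the product topology. The closure of the triples of matrices of norm at most $2R$ is also compact, and it is convex by direct sums. Each of its points is realized in an ultraproduct of matrix algebras, so the two sets are disjoint. The Hahn--Banach theorem gives a rational $f$ with $L_f\le-1$ on the first set and $L_f\ge0$ on the second.

To remove the norm bound, write a matrix as $\M=\mathbf U|\M|$ and put $\M'=\mathbf U\min(|\M|,2R)$. Let $k_0$ be the largest degree of the $f_i$. Expand $L_f(\M)$ in $\M'$ and $\M-\M'$ and apply H\"older's inequality. For $k\ge k_0$ this gives
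\[
|L_f(\M)-L_f(\M')|\le C\sum_{p=1}^{2k_0}\tau\bigl(|\M-\M'|^p\bigr)\le C'\,4^{-k}\,\tau\bigl[(|\M|/R)^{2k}\bigr],
\]
where $C'$ depends on neither $\M$ nor $k$. Choose $k$ with $4^k\ge C'$ and $(\|x\|/R)^{2k}\le1/2$. Adding $(t/R^2)^k$ to $f_0(t)$ yields a matrix inequality satisfying \eqref{eq:sep}. Undoing the rigid motion changes $x$ and leaves $f$ unchanged, so we now return to the original points $z_i$.

\paragraph{Infeasibility can be certified.}
A tracial state on $\cA$ is the same as a function from words in the $p_j$ to the closed unit disc that satisfies a computable list of conditions. These are normalization, cyclicity, the defining relations, and positive semidefiniteness of the matrices $(\tau(w^*w'))_{w,w'}$. Each condition is closed, semialgebraic over $\Q$, and involves finitely many words.

Add any enumerable list of non-strict rational linear inequalities. By compactness, the resulting system is infeasible exactly when a finite subsystem is. Each finite subsystem can be decided by Tarski's theorem. So there is a procedure that terminates exactly when the system is infeasible.

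\paragraph{Proof of Result~\ref{res:main}.}
If the machine halts, then $\cT\ne\emptyset$. If $\cT$ were empty for every machine that does not halt, the procedure above would recognize those machines, which is impossible. So some non-halting machine has a trace $\tau\in\cT$. Take $x$ and $f$ as in \eqref{eq:sep}, represent $x$ in the GNS algebra of $\tau$, and embed that algebra in a $\mathrm{II}_1$ factor. Then $L_f(x)<0$.

Suppose that \eqref{eq:conv} holds. Let $\M'_N$ be obtained by truncating the singular values of $\M_N-z_0$ at a level above $\|x-z_0\|$. The case $i=0$ of \eqref{eq:conv} shows that the expected normalized rank of $\M_N-\M_N'$ tends to $0$. By interlacing of singular values, $\M'_N$ also satisfies \eqref{eq:conv}. These matrices are uniformly bounded, so $0\le\E L_f(\M'_N)\to L_f(x)<0$, a contradiction.\qed

\paragraph{Proof of Result~\ref{res:undec}.}
Suppose that every operator in a $\mathrm{II}_1$ factor that satisfies $\mathcal F$ satisfies all matrix inequalities. Given a machine, enumerate the square matrices $\tilde x$ whose entries are polynomials in the $p_j$ with coefficients in $\Q+\ii\Q$. For all of them in parallel, run the procedure above on the system
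\[
\tau\text{ is a tracial state},\qquad\val\ge3/4,\qquad L_g(\tilde x)\ge0\quad\text{for all }g\in\mathcal F .
\]
If the machine halts, an embeddable family with $\val\ge3/4$ solves every such system.

If it does not halt, choose $\tilde x$ close in norm to the element $x$ of \eqref{eq:sep}, so that $L_f(\tilde x)<0$ throughout $\cT$. A solution of the system would then give an operator that satisfies $\mathcal F$ and violates $f$. By our supposition there is none.

The search therefore terminates exactly on the non-halting machines, which is impossible. This proves the first assertion. It follows that the set of all matrix inequalities is not enumerable, which gives (i). For each fixed size, Tarski's theorem decides whether $L_f\ge0$ on all matrices of that size. A computable bound in (ii) would thus contradict (i).\qed

\subsection{Derivation of Result~\ref{res:H}}\label{sec:spherical}

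Suppose that such a sequence exists, and let $R$ bound $\|x\|$ and all $\|\M_N\|$. Fix $0<\kappa<\alpha_0$ and a Hermitian $\Lambda\ge R+2/\kappa$. Let $\mathcal V$ be the compact set of Hermitian $2\times2$ matrices with
\[
\frac1{2(\|\Lambda\|+R)}\le Q\le\kappa .
\]
Both $\cG_x(\Lambda)$ and $\cG_{\M_N}(\Lambda)$ lie between $(\|\Lambda\|+R)^{-1}$ and $\kappa/2$.

For $\psi_1,\psi_2\in\C^N$, put $Q_{ab}=\langle\psi_b,\psi_a\rangle$. Gaussian integration gives
\[
e^{-NF_{\M_N}(\Lambda)}=(N/\pi)^{2N}\int e^{-N\Tr(\Lambda Q)+2N\Re\langle\psi_1,\M_N\psi_2\rangle}\,\mathrm d\psi_1\,\mathrm d\psi_2 .
\]
Under the normalized integrand, $Q$ has mean $\cG_{\M_N}(\Lambda)$ and its entries have variance $O(1/N)$. Restricting to $Q\in\mathcal V$ therefore changes the integral by a factor $1+o(1)$. Averaging over simultaneous rotations of $\psi_1,\psi_2$ and using the complex Wishart Jacobian, we get
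\[
e^{-NF_{\M_N}(\Lambda)}=\frac{(1+o(1))\,N^{2N}}{\pi\,\Gamma(N)\Gamma(N-1)}\int_{\mathcal V}e^{N[2\cH^N_{\M_N}(Q)-\Tr(\Lambda Q)]}(\det Q)^{N-2}\,\mathrm dQ .
\]
The prefactor is $e^{2N+o(N)}$. By \eqref{eq:HN}, the functions $\cH^N_{\M_N}$ are Lipschitz in $(\psi_1,\psi_2)$ on bounded sets, uniformly in $N$. They are thus equicontinuous on $\mathcal V$ and converge uniformly there. Laplace's method gives
\[
F_{\M_N}(\Lambda)\longrightarrow\min_{Q\in\mathcal V}\bigl\{\Tr(\Lambda Q)-\log\det Q-2-2\cH_x(Q)\bigr\}.
\]
By \eqref{eq:Hx}, the bracket is at least $F_x(\Lambda)$, with equality at $Q=\cG_x(\Lambda)\in\mathcal V$. Hence $F_{\M_N}(\Lambda)\to F_x(\Lambda)$.

For each $z$, this applies to \eqref{eq:logdet} for all large $\omega$. The laws involved have uniformly bounded supports and are determined by these integrals. So $\mu_{\M_N,z}\to\mu_{x,z}$ for every $z$, contradicting Result~\ref{res:main}.\qed

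\subsection{Points on a line: derivation of Result~\ref{res:line}}\label{sec:line}

Let $\D$ be the open unit disc. We use two known theorems.
\begin{itemize}
\item \cite[Theorem 4.4.2]{Hor} Let $\Phi$ be plurisubharmonic on $\C^2$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$. Then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\Phi}(1+|z|^2+|w|^2)^{-2}\le\int|g|^2e^{-\Phi}$.
\item \cite[Theorem 3.2]{GKVW} Let $P$ be a polynomial of bidegree $(k,k)$, $k\ge1$, with $P(0,0)=1$ and no zero in $\D^2$. Suppose that $P(z,w)=z^kw^k\overline{P(1/\bar z,1/\bar w)}$. Then $P=\det\bigl(1-(zI_k\oplus wI_k)\mathbf V\bigr)$ for a unitary matrix $\mathbf V$.
\end{itemize}

\paragraph{Reduction to the bidisc.}
We may assume $\ell=\R$. Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $p=(1+\sigma)/2$, and let $\tau$ now denote the normalized trace on $2\times2$ blocks. For real $t$, the law of $(\mathbb X-t\sigma)^2$ is $\mu_{x,t}$. Put
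\[
V=(\mathbb X+\ii)(\mathbb X-\ii)^{-1},\qquad Z=zp+w(1-p),\qquad\Psi(z,w)=\tau\log(1-ZV)\quad\text{on }\D^2 .
\]
With $A=\ii(1+Z)(1-Z)^{-1}$, one has $(1-Z)(A-\mathbb X)=(1-ZV)(\ii-\mathbb X)$. Taking traces of logarithmic derivatives gives
\begin{equation}\label{eq:cayley}
\tau\bigl[(A-\mathbb X)^{-1}\mathrm dA\bigr]=\mathrm d\Psi+\frac{\mathrm dz}{2(1-z)}+\frac{\mathrm dw}{2(1-w)} .
\end{equation}
The operator $A$ takes every value $\zeta+t\sigma$ with $\Im\zeta>0$ and $t\in\R$. So $\Psi$ determines the Stieltjes transform of each $\mathbb X-t\sigma$.

Suppose that $\Psi$ is a locally uniform limit of functions $\frac1{2k}\log P$, with $P$ as in the second theorem above. After multiplying $\mathbf V$ by a phase close to $1$, we can write $\mathbf V=(\mathbf X+\ii)(\mathbf X-\ii)^{-1}$ with $\mathbf X$ Hermitian. Let $\mathbf S=I_k\oplus(-I_k)$. By \eqref{eq:cayley} and its matrix version, the law of $\mathbf X-t\mathbf S$ converges to that of $\mathbb X-t\sigma$ for every real $t$. The matrices $\M=\mathbf S\mathbf X$ satisfy $|\M-t|^2=(\mathbf X-t\mathbf S)^2$, so they prove the result. It remains to construct $P$.

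\paragraph{Construction of the polynomials.}
The function $u=\tau\log|1-ZV|$ is plurisubharmonic on $\C^2$ by Brown's theorem \cite{Brown}, and it equals $\Re\Psi$ on $\D^2$. Factor $1+|Z|$ out of $1-ZV$. Multiplicativity of the Fuglede--Kadison determinant gives
\[
u\le\tfrac12\log(1+|z|)+\tfrac12\log(1+|w|)+\log2 .
\]
Fix $\eta>0$ and $0<r<r_1<r_2<1$. Let $\chi$ be smooth, compactly supported in $\D^2$, and equal to $1$ on $r_2\D^2$. Apply H\"ormander's theorem with
\[
g=e^{N\Psi}\,\bar\partial\chi,\qquad\Phi=2Nu+2N\eta\log\max\bigl(1,|z|/r_1,|w|/r_1\bigr).
\]
Here $\int|g|^2e^{-\Phi}\le C(r_1/r_2)^{2N\eta}\to0$. The function $G=\chi e^{N\Psi}-v$ is entire. On $r_1\D^2$, the function $ve^{-N\Psi}$ is holomorphic and tends to $0$ in $L^2$. Hence $G=e^{N\Psi}(1+o(1))$ uniformly on $r\overline{\D}^2$.

The bound on $u$ also gives
\[
\int|G|^2\,\bigl[(1+|z|)(1+|w|)\bigr]^{-N(1+2\eta)-4}<\infty .
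\]
Monomials are orthogonal on each torus centred at the origin, so every monomial of $G$ is square integrable for this weight. Thus $G$ is a polynomial of degree at most $n=\lceil N(\frac12+\eta)\rceil$ in each variable.

For large $N$, put
\[
q(z,w)=\frac{G(rz,rw)}{G(0,0)},\qquad\tilde q(z,w)=z^nw^n\,\overline{q(1/\bar z,1/\bar w)},\qquad P=q+zw\,\tilde q .
\]
The polynomial $q$ has no zero on $\overline{\D}^2$, so $|\tilde q|\le|q|$ there by the maximum principle. Hence $P$ satisfies the hypotheses of the second theorem with $k=n+1$, and $\log(P/q)$ is locally bounded on $\D^2$, uniformly in $N$. As $N\to\infty$,
\[
\frac1{2k}\log P\longrightarrow\frac{\Psi(rz,rw)}{1+2\eta}\qquad\text{locally uniformly on }\D^2 .
\]
Letting $r\to1$ and $\eta\to0$ along a diagonal sequence completes the proof.\qed

\end{document}
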